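# Minimax Rates for Nonparametric Regression with Spatially Dependent Regressors and Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hölder continuous regression function $g$ is estimated from a triangular array of $n$ spatial observations. As in Robinson (2011), the disturbances form a linear process independent of the regressors, and the regressors are restricted only through their densities. The kernel estimate has squared error of order $s+t$. Here $s$ is the optimal rate for independent data, and $t$ bounds the average disturbance covariance, computed with absolute weights. We determine how far this can be improved.

Suppose that the disturbance covariance matrix is known and does not depend on the regressors. Suppose also that, locally, the marginal and bivariate regressor densities are bounded, the average marginal density is bounded below, and the bivariate densities are smooth and asymptotically factorize on average. Then the minimax squared error, in probability, for a difference $g(y)-g(x)$ has exact order

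$$s+\frac{t\log(e/t)}{\log n},\qquad 2/n\le t\le 1.$$

Differences can therefore be estimated consistently under arbitrary disturbance correlation, with worst-case error $(\log n)^{-1/2}$. When $t$ decays like a power of $n$, the kernel rate cannot be improved, even for stationary Gaussian arrays of known distribution. For the value $g(y)$, or with unknown covariances, $s+t$ is optimal for every $t$.

*JEL Classifications:* C13; C14; C21

*Keywords:* Nonparametric regression; Spatial data; Long range dependence; Minimax lower bound; Stochastic localization.

# 1 Introduction

Spatial observations often come with no ordering, and no distance, along which dependence is sure to fade. Robinson (2011) developed a theory of kernel regression that needs neither. His disturbances are linear in independent innovations, with a general array of weights, and his regressors obey conditions on a few low-order joint densities. The variance of the Nadaraya-Watson estimate then contains, besides the usual term, the average disturbance covariance $t$. Consistency rests on this average tending to zero. We ask whether the extra term is a defect of the estimate or of the data.

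For independent and identically distributed (iid) regressors much is known. The extra term is common to all points of estimation (Csörgő and Mielniczuk, 1999), and it is the price of not knowing the overall level of the regression function. Under regularity conditions on the covariances, the minimax rate is the worse of the iid rate and the rate for a mean (Yang, 2001). The shape of the function, meaning the function up to an additive constant, escapes long memory altogether (Efromovich, 1999; Kulik and Raimondo, 2009).

Results for dependent regressors concern particular structures. Robinson and Hidalgo (1997) obtained root-$n$ consistent slopes in linear time series regression with long memory in both regressors and disturbances. Kulik and Lorek (2011) analysed a kernel estimate of shape with long memory Gaussian regressors. The literature on spatial confounding studies slopes when regressor and disturbance are fields varying on similar scales (Paciorek, 2010; Bolin and Wallin, 2024; Datta and Stein, 2025). We know of no minimax result for shape under density conditions of Robinson's kind.

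The present paper gives one. With known disturbance covariances, no conditional heteroscedasticity, and smooth bivariate regressor densities, the term $t$ for a difference $g(y)-g(x)$ can be reduced by the factor $\log(e/t)/\log n$, and by no more.

At $t=1$ the disturbance correlations are unrestricted, yet differences remain estimable. Roughly, among $n$ sites there must be many with almost the same loadings on the leading $c\log n$ common factors, and bounded bivariate densities prevent the regressors at these sites from coinciding. At $t=n^{-a}$, $0<a<1$, the factor is a constant, so the immunity of shape found for iid regressors is lost. This happens with identically distributed Gaussian regressors whose joint densities, up to any fixed order, are bounded and smooth.

The upper bound stratifies the sites by successive random conditioning. This device comes from the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012), and from Eldan's (2020) decomposition of measures as interpreted by El Alaoui and Montanari (2022). Their erasure and Gaussian channels are replaced here by one that samples innovations according to their weights, which gives the sharp dependence on $t$. The lower bound uses a stationary version of the classical random coding argument.

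Section 2 sets out the model and Section 3 the estimates. Sections 4 and 5 contain the upper and lower bounds, and Section 6 discusses their scope. Lemmas are collected in two appendices.

# 2 Nonparametric regression with dependent regressors and disturbances

We observe $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, where

$$Y_i=g(X_i)+V_i,\qquad V_i=\sum_j a_{ij}\varepsilon_j,\qquad 1\le i\le n. \tag{2.1}$$

The countably many $\varepsilon_j$ are independent, with zero mean and unit variance, and are independent of $X=(X_1,\dots,X_n)$. The weights $a_{ij}$ and all distributions may change with $n$. A sequence of such specifications is called an array. We write $\Gamma=(\gamma_{ik})$ for the covariance matrix of the $V_i$. This is Robinson's model with scale factors that do not depend on $X_i$ and have been absorbed in the weights.

Fix a bounded, open, convex set $\mathcal D\subset\mathbb R^d$, distinct points $x,y\in\mathcal D$, and $\theta\in(0,1]$. Let $\mathcal G$ consist of the measurable functions $g$ on $\mathbb R^d$ with

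$$|g(u)-g(v)|\le\|u-v\|^\theta,\qquad u,v\in\mathcal D. \tag{2.2}$$

Our main target is $\Delta(g)=g(y)-g(x)$.

**Assumption C1($t$):** For a sequence $t=t_n\in[2/n,1]$,

$$\max_i\sum_j a_{ij}^2\le1,\qquad \sum_j\Big(\frac1n\sum_{i=1}^n|a_{ij}|\Big)^2\le t. \tag{2.3}$$

With non-negative weights, the second sum is the average covariance $n^{-2}\sum_{i,k}\gamma_{ik}$. Under Robinson's Assumption B11, which limits cancellation among the weights, it is $O(n^{-1}+t_R)$, where $t_R=|n^{-2}\sum_{i\ne k}\gamma_{ik}|$ is the quantity in his central limit theorem. When $t=1$, the second inequality follows from the first. Thus C1(1) allows every covariance matrix with diagonal elements at most 1.

Define

$$s=n^{-2\theta/(2\theta+d)},\qquad \tau=\frac{t\log(e/t)}{\log n}. \tag{2.4}$$

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ or $t$. Assumptions need hold only for large $n$. Note that $\tau\le Ct$ and $\tau\le1/\log n$.

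# 3 Kernel and minimax linear estimates

For a bandwidth $h$, put

$$K_i(z)=h^{-d}\,1\big(X_i\in z+h[-\tfrac12,\tfrac12]^d\big),\qquad \hat f(z)=\frac1n\sum_iK_i(z), \tag{3.1}$$

and $K(z)=(K_1(z),\dots,K_n(z))'$. We call the cube in (3.1) the window at $z$. The Nadaraya-Watson estimate is $\hat g(z)=\nu(z)'Y$, where $\nu(z)=K(z)/\{n\hat f(z)\}$. Here and below, $0/0=0$.

When $\Gamma$ is known, the weights can be optimized. Let $\mathcal W$ be the set of $w\in\mathbb R^n$ such that $\sum_iw_i=0$, and $w_i=0$ whenever $X_i\notin\mathcal D$. Put

$$B(w)=\sup_{g\in\mathcal G}\Big|\sum_iw_ig(X_i)-\Delta(g)\Big|,\qquad R(w)=B(w)^2+w'\Gamma w. \tag{3.2}$$

The supremum is a finite linear program in the values of $g$ at $x$, $y$ and the $X_i$, and $R$ is finite and convex on $\mathcal W$. Choose $\hat w\in\mathcal W$, measurably in $X$, with $R(\hat w)\le\inf_{\mathcal W}R+1/n$. Define

$$\hat\Delta=\hat w'Y,\qquad \hat R=R(\hat w). \tag{3.3}$$

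This is the minimax linear estimate, conditional on the regressors (Donoho, 1994; Armstrong and Kolesár, 2018). It needs no bandwidth, and uses neither $t$ nor the distribution of $X$. By independence of $V$ and $X$,

$$\sup_{g\in\mathcal G}E\big[\{\hat\Delta-\Delta(g)\}^2\mid X\big]\le\hat R. \tag{3.4}$$

Hence $\hat R=O_p(b_n)$ implies $\hat\Delta-\Delta(g)=O_p(b_n^{1/2})$ uniformly on $\mathcal G$. To bound $\hat R$, it suffices to exhibit one good element of $\mathcal W$.

# 4 Consistency and rates of convergence

Let $f_i$ be the density of $X_i$, let $f_{ij}$ be that of $(X_i,X_j)$ for $i\ne j$, and let $\bar f=n^{-1}\sum_if_i$.

**Assumption C2:** These densities exist. For constants $c_0>0$ and $C_0<\infty$, and all $u,v\in\mathcal D$,

$$f_i(u)\le C_0,\qquad f_{ij}(u,v)\le C_0,\qquad \bar f(u)\ge c_0. \tag{4.1}$$

**Assumption C3:** As $n\to\infty$,

$$\rho=\sup_{u,v\in\mathcal D}\Big|\frac1{n^2}\sum_{i\ne j}\{f_{ij}(u,v)-f_i(u)f_j(v)\}\Big|\to0. \tag{4.2}$$

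These are versions, uniform on $\mathcal D$, of Robinson's Assumptions A5–A7 and A9. No rate is required in (4.2). To measure smoothness, define

$$\omega(\delta)=\sup\big|f_{ij}(u+z,v+z)-f_{ij}(u+z,v)-f_{ij}(u,v+z)+f_{ij}(u,v)\big|. \tag{4.3}$$

The supremum is over $n$, $i\ne j$, $\|z\|\le\delta$ and $u,v$, with all arguments in $\mathcal D$.

**Assumption C4($\kappa$):** $\omega(\delta)=o(\delta^\kappa)$ as $\delta\to0$.

C4(0) follows from uniform equicontinuity of the $f_{ij}$, as in Robinson's Assumption B8. C4(1) holds if their second derivatives are uniformly bounded. It thus holds for standardized scalar Gaussian regressors whose correlations stay away from $\pm1$.

The first result places no restriction on the disturbance correlations.

**Theorem 1:** *Let Assumptions C1(1), C2, C3 and C4($1-\theta$) hold. Then $\hat R\to_p0$, so $\hat\Delta$ is consistent for $\Delta(g)$, uniformly on $\mathcal G$.*

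**Proof:** Apply Lemma 3 with $t=1$. For fixed $J$, $R_1\to_p0$. For $\eta>0$,

$$\limsup_{n\to\infty}P(NJ^{-\theta}>\eta)\le C\eta^{-1}J^{1-\theta}\omega(\|y-x\|/J),$$

and the right side tends to zero as $J\to\infty$. $\square$

**Theorem 2:** *Let Assumptions C1($t$), C2, C3 and C4(1) hold. Then*

$$\hat R=O_p\Big(s+\frac{t\log(e/t)}{\log n}\Big). \tag{4.4}$$

**Proof:** Along those $n$ for which $t<n^{-\theta/(8d)}$, we have $\tau\ge\theta t/(8d)$, and Lemma 1 gives (4.4). Along the remaining $n$, use Lemma 3. Given $\eta>0$, C4(1) lets us fix $J$ so that $\limsup P(N\ge1)<\eta$. On $\{N=0\}$ we have $\hat R\le R_1+1/n$, where $R_1=O_p(\tau)$ and $1/n\le s$. $\square$

More can be achieved if a rate is attached to Robinson's condition (5.21) on the regressors.

**Assumption C5($r$):** The $f_i$ are uniformly equicontinuous on $\mathcal D$, over $i$ and $n$. For a sequence $r=r_n\to0$,

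$$\frac1{n^2}\sum_{i\ne j}\ \sup_{u,v\in\mathcal D}|f_{ij}(u,v)-f_i(u)f_j(v)|\le r. \tag{4.5}$$

This implies C3. Independent regressors have $r=0$, whether or not they are identically distributed.

**Theorem 3:** *Let Assumptions C1(1), C2 and C5($r$) hold. Then $\hat R=O_p(s+r)$.*

**Proof:** Take $h=n^{-1/(2\theta+d)}$, and write $e_i(z)=EK_i(z)$. Divide the segment from $x$ to $y$ into a fixed number of equal pieces. Make them so short that the endpoints $z^-,z^+$ of each satisfy $\max_i|e_i(z^+)-e_i(z^-)|\le c_0/2$. For one piece, put

$$b_i=\frac1n\min\{e_i(z^-),e_i(z^+)\},\qquad u_i^\pm=\frac{b_iK_i(z^\pm)}{e_i(z^\pm)},\qquad \Omega^\pm=\sum_iu_i^\pm.$$

Then $Eu^\pm=b$ and $c_0/2\le\sum_ib_i\le C_0$. By C2 and C5($r$), every matrix $A$ with elements in $[-1,1]$ satisfies

$$E\{(u^\pm-b)'A(u^\pm-b)\}\le C_0s+r. \tag{4.6}$$

Taking $A$ to be the matrix of ones gives $\Omega^\pm=\sum_ib_i+O_p((s+r)^{1/2})$. Now

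$$\frac{u^+}{\Omega^+}-\frac{u^-}{\Omega^-}=\frac{u^+-b}{\Omega^+}-\frac{u^--b}{\Omega^-}+\Big(\frac1{\Omega^+}-\frac1{\Omega^-}\Big)b.$$

By (4.6) with $A=\Gamma$, and because $b'\Gamma b\le C_0^2$, the quadratic form of this vector in $\Gamma$ is $O_p(s+r)$.

With probability tending to one, $u^\pm/\Omega^\pm$ are probability vectors carried by the windows at $z^\pm$. Their difference then has bias at most $Ch^\theta$ for $g(z^+)-g(z^-)$. Summing over the pieces gives $w\in\mathcal W$ with $R(w)=O_p(s+r)$. $\square$

These proofs involve the regressors only through $c_0$, $C_0$, $\rho$, $r$ and the moduli of continuity. The conclusions are uniform over arrays that share these bounds.

# 5 Lower bounds

We use Le Cam's two-point bound in the following form (see Tsybakov, 2009, Chapter 2). Suppose that $g_0$ and $g_1$ give data distributions with Kullback-Leibler divergence at most $1/2$. Then, under one of them, any estimate of a functional $\Theta$ errs by at least $|\Theta(g_1)-\Theta(g_0)|/2$ with probability at least $1/4$.

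Write $\iota=(y-x)/\|y-x\|$.

**Theorem 4:** *Fix an integer $k\ge2$. There is $c>0$ such that, for every sequence $t\in[2/n,1]$, some array has the following properties.*

(i) *It satisfies C1($t$), C2, C3, C4(1), and C5($r$) with $r\le t$.*

(ii) *For each $n$, $(X_i,V_i)$ is a stretch of a stationary Gaussian time series. Moreover $X_i\sim\mathcal N(0,I_d)$, $\gamma_{ii}=1$, $a_{ij}\ge0$ and $\Gamma\ge I_n/2$.*

(iii) *The joint densities of any $k$ or fewer regressors, and their derivatives of each fixed order, are bounded uniformly in $n$.*

(iv) *With the infimum over all estimates, including those that use the distribution of $(X,V)$,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{g\in\mathcal G}P\big\{|T-\Delta(g)|\ge c(s+\tau)^{1/2}\big\}\ge\tfrac14. \tag{5.1}$$

**Proof:** Take $C_1,q,\mu,L,\phi_{i,lm}$ and $\gamma(\cdot)$ from Lemma 5. Let $\varepsilon_{lm},\varepsilon_i^*,Z_{lm}$ be independent standard normal variables, and put $\tilde Z_{lm}=Z_{lm}-(2q)^{-1}\sum_{m'}Z_{lm'}$. Define

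$$V_i=2^{-1/2}\Big(\sum_{l,m}\phi_{i,lm}\varepsilon_{lm}+\varepsilon_i^*\Big),\qquad \iota'X_i=(1-\mu)^{-1/2}\sum_{l,m}\phi_{i,lm}\tilde Z_{lm}. \tag{5.2}$$

The components of $X_i$ orthogonal to $\iota$ are standard normal, independent across $i$ and of everything else. By (B.1), the $\iota'X_i$ have unit variance and autocorrelations

$$\varrho(j)=\frac{\gamma(j)-\mu}{1-\mu}.$$

Property (ii) follows.

By (B.2) and the smallness of $\mu$, we have $|\varrho(j)|\le1/(2k)$ for $0<j<n$. Every correlation matrix of at most $k$ of the $\iota'X_i$ therefore has its eigenvalues in $[1/2,3/2]$. This proves (iii), C2 and C4(1).

On this range, the normal density is a uniformly Lipschitz function of the correlations. Hence $\sup|f_{ij}-f_if_j|\le C|\varrho(i-j)|$, with $C$ free of $C_1$. By (B.2), (4.5) holds with $r=C\min\{\mu,(\log n)^{-1/2}\}$. This tends to zero, and is at most $t$ if $C_1$ is large enough.

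Since the weights are non-negative, the second sum in (2.3) equals

$$\frac1{n^2}\sum_{i,j}\gamma_{ij}\le\frac1n+\frac1n\sum_{j=1}^{n-1}\gamma(j)\le\frac1n+5\mu\le t.$$

This completes (i).

For (iv), compare $g_0=0$ with $g_1(u)=\beta\iota'u$, where $\beta=c\tau^{1/2}$. As $\mathcal D$ is bounded, $g_1\in\mathcal G$ for large $n$. In (5.2), passing from $g_0$ to $g_1$ has the same effect on the data as replacing $\varepsilon_{lm}$ by

$$\varepsilon_{lm}+2^{1/2}(1-\mu)^{-1/2}\beta\tilde Z_{lm}.$$

Condition on $Z$, $X$ and $\varepsilon^*$. The formula for a normal shift, followed by the data processing inequality, bounds the divergence by

$$\frac{\beta^2}{1-\mu}\sum_{l,m}E\tilde Z_{lm}^2\le4qL\beta^2\le Cc^2.$$

For small $c$ this is at most $1/2$, while $\Delta(g_1)-\Delta(g_0)=\beta\|y-x\|$. This proves (5.1), with a smaller constant, along those $n$ for which $\tau\ge s$. Lemma 4 covers the others. $\square$

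Theorems 2 and 4 identify $s+\tau$ as the minimax order of squared error. The next theorem shows that the gain over the kernel estimate requires both a difference as target and knowledge of $\Gamma$. Its first part is the familiar obstruction from estimating a mean (cf. Yang, 2001).

**Theorem 5:** *There is $c>0$ such that the following hold for every sequence $t\in[2/n,1]$.*

(i) *For some array with iid standard normal regressors and Gaussian disturbances satisfying C1($t$),*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{g\in\mathcal G}P\big\{|T-g(y)|\ge c(s+t)^{1/2}\big\}\ge\tfrac14.$$

(ii) *Let $T_n$ be estimates that may use $t$, but no other knowledge of the array. Then, for some array with independent regressors and Gaussian disturbances satisfying C1($t$), C2, C4(1) and C5(0),*

$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal G}P\big\{|T_n-\Delta(g)|\ge c(s+t)^{1/2}\big\}\ge c.$$

*The constants in the assumptions do not depend on the $T_n$.*

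**Proof:** Both constructions use standard normal $\varepsilon_0,\dots,\varepsilon_n$ and have $\Gamma\ge I_n/2$. By Lemma 4, it suffices to obtain the order $t^{1/2}$.

(i) Take $V_i=(t/2)^{1/2}\varepsilon_0+(1-t/2)^{1/2}\varepsilon_i$. The constant functions $0$ and $ct^{1/2}$ give divergence at most $c^2$.

(ii) Let $a=\sup_{\mathcal D}|\iota'u|$, and put

$$v(u)=a+3+\max\{-a-2,\min(\iota'u,a+2)\}.$$

Let $\chi$ be an even, infinitely differentiable density supported on $[-1,1]$, and let $\varphi_d$ be the $\mathcal N(0,I_d)$ density. Draw $X_i\sim\varphi_d$ and $\eta_i\sim\chi$, all independent. Set $\zeta_i=v(X_i)+\eta_i\in[0,2a+6]$, and denote its density by $p$.

Each value of $\zeta=(\zeta_1,\dots,\zeta_n)$ specifies a model. In it the regressors are independent, and

$$f_i(u)=\frac{\varphi_d(u)\,\chi(\zeta_i-v(u))}{p(\zeta_i)},\qquad V_i=b\zeta_i\varepsilon_0+2^{-1/2}\varepsilon_i,\qquad b=ct^{1/2}.$$

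For small $c$, C1($t$) holds. The density $f_i$ vanishes on $\mathcal D$ unless $|\zeta_i-a-3|\le a+1$, in which case $p(\zeta_i)\ge\varphi_1(a+2)$. So the $f_i$ and their derivatives are bounded on $\mathcal D$, uniformly in $\zeta$.

Averaged over $\zeta_i$, $f_i$ equals $\varphi_d$. The law of large numbers and equicontinuity give $\sup_{\mathcal D}|\bar f-\varphi_d|\to_p0$. All the stated assumptions therefore hold, with fixed constants, on a set of $\zeta$ whose probability tends to one.

Now draw $\vartheta$ uniformly from $[-3,3]$, independently, and let $g=b\vartheta v$. This belongs to $\mathcal G$ for small $c$. Then

$$Y_i=b(\vartheta+\varepsilon_0)v(X_i)+b\varepsilon_0\eta_i+2^{-1/2}\varepsilon_i.$$

With $\zeta$ integrated out, the $\eta_i$ are symmetric and independent of $X$. The distribution of the data given $(\vartheta,\varepsilon_0)$ thus depends only on $(\vartheta+\varepsilon_0,|\varepsilon_0|)$.

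Consider the event $\mathcal E=\{1\le|\varepsilon_0|\le2,\ |\vartheta+\varepsilon_0|\le1\}$. On it, $(\vartheta+\varepsilon_0,\varepsilon_0)$ has density $\varphi_1(\varepsilon_0)/6$. Given $\mathcal E$, $\vartheta+\varepsilon_0$, $|\varepsilon_0|$ and the data, the two signs of $\varepsilon_0$ are therefore equally likely. The corresponding values of $\Delta(g)$ differ by at least $2b\|y-x\|$.

Hence $T_n$ errs by at least $b\|y-x\|$ with probability at least $P(\mathcal E)/2$. For large $n$, some admissible $\zeta$ and some $\vartheta$ give conditional probability at least $P(\mathcal E)/4$. $\square$

Finally, the $o(\delta)$ in C4(1) cannot be replaced by $O(\delta)$ in Theorem 2. Theorem 1 then still applies, but convergence can be arbitrarily slow.

**Theorem 6:** *Let $d=1$, $\mathcal D=(0,1)$, $x=1/4$ and $y=3/4$. For any integers $M=M_n\to\infty$, there is an array satisfying C1(1), C2 and C3, with uniformly Lipschitz $f_{ij}$, for which*

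$$\liminf_{n\to\infty}\ \inf_T\ \sup_{g\in\mathcal G}P\{|T-\Delta(g)|\ge1/M\}\ge\tfrac1{16}.$$

**Proof:** Let $U$ be uniform on $[0,1]$. Given $U$, let the $X_i$ be independent. Modulo 1, they are uniform on $U+(2/M,1/2)$ for odd $i$, and on $U+(1/2+2/M,1)$ for even $i$. Let $V_i=\varepsilon_1$ for odd $i$ and $V_i=\varepsilon_2$ for even $i$, both standard normal.

Then $f_i=1$ on $\mathcal D$. Each $f_{ij}(u,v)$ is a circular convolution of two uniform densities on long arcs, evaluated at $u-v$, and so is uniformly bounded and Lipschitz. Given $U$, the average density is $1+O(1/M+1/n)$ outside two gaps of length $2/M$, and zero inside them. Hence $\rho=O(1/M+1/n)$.

Give $g$ the prior under which $g(0)=0$ and $g$ has independent, equiprobable slopes $\pm1$ on the intervals $((j-1)/M,j/M)$. With probability $1/4-2/M$, we have $1/4<U<1/2-2/M$. One gap then lies between $x$ and $y$, and the other between $y$ and $1$.

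Take the first complete interval in each gap. With probability $1/2$ their slopes are opposite. Exchanging the two slopes then shifts $g$ by $2/M$ on the odd arc, which contains $y$. It leaves $g$ unchanged on the even arc, which contains $x$.

Even given $U$, $\varepsilon_2$ and all other slopes, distinguishing the two cases amounts to detecting a shift of $2/M$ in $\varepsilon_1$. The probability of error is at least $1/2-o(1)$. $\square$

# 6 Discussion

1. For $t=1$, Theorems 2 and 4 give the exact order $(\log n)^{-1/2}$ for the error in a difference. By Theorem 5, the value $g(y)$ may then not be consistently estimable at all. For $t\le n^{-a}$, with fixed $a>0$, we have $\tau\ge at$. By Lemma 1, $\hat g(y)-\hat g(x)$ is then rate-optimal, although it ignores $\Gamma$.

2. Suppose that C5($r$) is added to the assumptions of Theorem 2, with $2/n\le r\le n^{-a}$. The exact order of squared error becomes $s+\min(t,r)$. The upper bound follows from Theorems 2 and 3, and the lower bound from Theorem 4 with $\min(t,r)$ in place of $t$. The weaker of the two kinds of dependence thus decides the rate. We have not determined the sharp order when $r<t$ and $r$ decays more slowly than every power of $n$.

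3. Robinson observed that heterogeneous regressors can raise the rank of the limiting covariance matrix of his estimates. Theorems 3 and 5(ii) show what this means for differences. With independent, heterogeneous regressors, the optimal squared error is $s$ if $\Gamma$ is known and $s+t$ if it is not.

4. By (3.4), the interval $\hat\Delta\pm(\hat R/\alpha)^{1/2}$ has coverage at least $1-\alpha$ for every $n$ and every $g\in\mathcal G$. Theorems 1–3 use only the first two moments of $V$ and its independence of $X$. They remain valid if the true covariance matrix is merely dominated by the known $\Gamma$.

5. The lower bounds hold in any larger model, including one with disturbances $\sigma(X_i)V_i$. The upper bounds do not. With the common shock of Theorem 5(i), $g$ and $g+ct^{1/2}\sigma$ cannot be reliably distinguished. If $\sigma$ is known and positive, our results apply after division to differences of $g/\sigma$, provided that this function satisfies (2.2).

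6. Robinson's conditions on three- and four-point densities do not exclude the array of Theorem 4. Take $k=4$ and $nt\to\infty$. His B7, B8 and B11 are immediate. As $\gamma(\cdot)-\mu$ is non-negative definite, $t_R\ge(\mu-1/n)/2$, while the off-diagonal row sums of $\Gamma$ are at most $5n\mu$. So $t_R$ has exact order $t$. Each density discrepancy in his B10 is at most a constant times a sum of absolute correlations between the two groups of regressors. By (B.2), the weighted averages in B10 tend to zero. (We read the divisor in his (5.22) as $n^3t_R$, which makes it such an average.) The least favourable series changes with $n$, as a triangular array permits, and particular covariance structures may allow faster rates.

7. Consider the spatial autoregression $V=(1-\lambda)(I_n-\lambda W)^{-1}\varepsilon$, where $0\le\lambda<1$ and $W$ is non-negative with unit row sums. Its weights are non-negative and sum to one in each row. So C1($t$) holds with $t$ the larger of $2/n$ and $Var(n^{-1}\sum_iV_i)$. Theorem 2 requires no bound on column sums. It covers dominant units that keep this variance away from zero.

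# 7 Appendix A: Technical Lemmas for Section 4

All points $z$ below lie on the segment from $x$ to $y$. Their windows lie in $\mathcal D$ for small $h$.

**Lemma 1:** *Let C1($t$), C2 and C3 hold. If $h\to0$ and $nh^d\to\infty$, then $P\{\hat f(z)<3c_0/4\}\to0$. If $h=n^{-1/(2\theta+d)}$, then $\hat g(z)-g(z)=O_p((s+t)^{1/2})$ uniformly on $\mathcal G$, and $\hat R=O_p(s+t)$.*

**Proof:** This is essentially Robinson's variance calculation. We have $E\hat f(z)\ge c_0$ and $Var\{\hat f(z)\}\le C_0/(nh^d)+\rho$, which gives the first claim. By C2,

$$EK_i(z)^2\le C_0h^{-d},\qquad E\{K_i(z)K_j(z)\}\le C_0,\quad i\ne j. \tag{A.1}$$

Therefore

$$\frac1{n^2}E\{K(z)'\Gamma K(z)\}=\sum_jE\Big\{\frac1n\sum_ia_{ij}K_i(z)\Big\}^2\le C_0\Big(t+\frac1{nh^d}\Big).$$

When $\hat f(z)>0$, the conditional bias of $\hat g(z)$ is at most $Ch^\theta$. The remaining claims follow, because $\nu(y)-\nu(x)\in\mathcal W$ with probability tending to one. $\square$

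For a probability vector $\pi$ and $\xi,\alpha\in\mathbb R^n$, write

$$Cov_\pi(\xi,\alpha)=\sum_i\pi_i\xi_i\alpha_i-(\pi'\xi)(\pi'\alpha).$$

Let $a_j=(a_{1j},\dots,a_{nj})'$. We use $E^*$ for expectation over an auxiliary randomization, independent of the data.

The next lemma writes the uniform distribution on the sites as a mixture of strata $\pi$. The strata are large, and within them any given vector has little covariance with the columns $a_j$.

**Lemma 2:** *Let (2.3) hold with $t\le1$, and let $\ell\ge1$ be an integer. There are a random probability vector $\pi$, with $E^*\pi_i=1/n$, and a non-random matrix $H$, with non-negative elements summing to at most 2, such that*

$$\sum_j\big\{E^*|Cov_\pi(\xi,a_j)|\big\}^2\le\frac{2t}{\ell}\,\xi'H\xi\qquad\text{for all }\xi\in\mathbb R^n, \tag{A.2}$$

$$E^*\|\pi\|^2\le\operatorname{tr}H\le\big\{(4/t)^{\ell+2}/n\big\}^{1/2}. \tag{A.3}$$

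**Proof:** *Construction.* Split each $a_j$ into its positive and negative parts. List the resulting non-zero, non-negative vectors as $\alpha_l=(\alpha_{1l},\dots,\alpha_{nl})'$, $l\ge1$. Put $p_l=n^{-1}\sum_i\alpha_{il}>0$. Then $\sum_l\alpha_{il}^2\le1$ and $\sum_lp_l^2\le t$. Define

$$b_i=\sum_l\alpha_{il}p_l,\qquad m_i=1+\lfloor b_i/t\rfloor.$$

The $b_i$ are at most $t^{1/2}$, and their average is at most $t$. So the average of the $m_i$ is at most 2, and $m^*=\max_im_i\le2t^{-1/2}$.

Attach to site $i$ the probability distribution

$$q_i(l)=\frac{\alpha_{il}p_l}{m_it}\quad(l\ge1),\qquad q_i(0)=1-\frac{b_i}{m_it}.$$

Draw a site $I$ uniformly. Given $I$, draw $l_1,\dots,l_\ell$ independently from $q_I$. For $0\le k\le\ell$, let $S_k=(m_I,l_1,\dots,l_k)$, and let $\pi^{(k)}$ be the conditional distribution of $I$ given $S_k$.

Take $\pi=\pi^{(k)}$, with $k$ drawn independently and uniformly from $\{0,\dots,\ell-1\}$. Set

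$$H=E^*\{m_I\,\pi^{(\ell)}\pi^{(\ell)\prime}\}.$$

Then $E^*\pi_i=1/n$, and the elements of $H$ are non-negative with sum $E^*m_I\le2$.

*Proof of (A.2).* The sequence $M_k=\xi'\pi^{(k)}=E^*(\xi_I\mid S_k)$ is a martingale. Condition on $S_k$ and write $\varpi=\pi^{(k)}$. This distribution is carried by sites with $m_i=m_I$. Thus, for $l\ge1$, the event $l_{k+1}=l$ has conditional probability $p_l\varpi'\alpha_l/(m_It)$. On that event, Bayes' formula gives

$$M_{k+1}-M_k=\frac{Cov_\varpi(\xi,\alpha_l)}{\varpi'\alpha_l}.$$

Omitting the contribution of $l_{k+1}=0$, we obtain

$$\sum_{l\ge1}p_l\frac{Cov_\varpi(\xi,\alpha_l)^2}{\varpi'\alpha_l}\le t\,m_I\,E^*\{(M_{k+1}-M_k)^2\mid S_k\}. \tag{A.4}$$

If $\varpi'\alpha_l=0$, the covariance vanishes too and the term is zero. As $m_I$ is a function of $S_0$,

$$\sum_{k=0}^{\ell-1}E^*\{m_I(M_{k+1}-M_k)^2\}=E^*\{m_I(M_\ell^2-M_0^2)\}\le\xi'H\xi. \tag{A.5}$$

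Since $E^*(\pi'\alpha_l)=p_l$, the Cauchy-Schwarz inequality, (A.4) and (A.5) give

$$\sum_l\big\{E^*|Cov_\pi(\xi,\alpha_l)|\big\}^2\le\sum_lp_l\,E^*\frac{Cov_\pi(\xi,\alpha_l)^2}{\pi'\alpha_l}\le\frac t\ell\,\xi'H\xi.$$

Recombining the positive and negative parts costs a factor 2, and proves (A.2).

*Proof of (A.3).* Jensen's inequality and $m_I\ge1$ give $E^*\|\pi\|^2\le E^*\|\pi^{(\ell)}\|^2\le\operatorname{tr}H$.

Define a reference distribution by $q_0(l)=p_l^2/(2t)$ for $l\ge1$, with the remaining mass, at least $1/2$, at $0$. Then

$$\sum_{l\ge0}\frac{q_i(l)^2}{q_0(l)}\le2+\frac2t\sum_l\alpha_{il}^2\le\frac4t.$$

Let $P_i$ be the distribution of $S_\ell$ given $I=i$. Let $P_0$ be the product of the uniform distribution on $\{1,\dots,m^*\}$ and $\ell$ copies of $q_0$. Then $\sum_SP_i(S)^2/P_0(S)\le m^*(4/t)^\ell$. By Bayes' formula and the Cauchy-Schwarz inequality,

$$E^*\|\pi^{(\ell)}\|^2\le E^*\|\pi^{(\ell)}\|=\frac1n\sum_S\Big\{\sum_{i=1}^nP_i(S)^2\Big\}^{1/2}\le\Big\{\frac{m^*(4/t)^\ell}{n}\Big\}^{1/2}.$$

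Finally, $\operatorname{tr}H\le m^*E^*\|\pi^{(\ell)}\|^2$ and $(m^*)^3\le(4/t)^2$. $\square$

**Lemma 3:** *Let C1($t$), C2 and C3 hold with $t\ge n^{-\theta/(8d)}$, and fix an integer $J\ge1$. For large $n$ there are $w\in\mathcal W$, an integer $N\ge0$ and a number $R_1\ge0$, all functions of $X$, such that*

$$R(w)\le CN^2J^{-2\theta}+R_1,\qquad ER_1\le CJ^2\tau,\qquad \limsup_{n\to\infty}EN\le CJ\,\omega(\|y-x\|/J).$$

*The constant $C$ does not depend on $J$.*

**Proof:** Take $h^d=n^{-1/8}$, and apply Lemma 2 with

$$\ell=\lfloor\ell_0\rfloor-2,\qquad \ell_0=\frac{\log n}{2\log(4/t)}.$$

Since $t\ge n^{-1/8}$, we have $\ell_0\ge3$ for large $n$. Then $\ell\ge\max(1,\ell_0/4)$ and $(4/t)^{\ell+2}\le n^{1/2}$. Consequently

$$t/\ell\le C\tau,\qquad h^{-d}\operatorname{tr}H\le n^{-1/8},\qquad h^{2\theta}=n^{-\theta/(4d)}\le C\tau. \tag{A.6}$$

Divide the segment from $x$ to $y$ into $J$ pieces of length $\delta=\|y-x\|/J$. Consider one piece, with endpoints $z^-,z^+$. Define

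$$F^\pm=\pi'K(z^\pm),\qquad \psi^\pm=\frac{\min(F^-,F^+)}{F^\pm}\in[0,1],$$

$$u_i^\pm=K_i(z^\pm)\,E^*(\psi^\pm\pi_i),\qquad \Omega=E^*\min(F^-,F^+).$$

The vectors $u^\pm$ are non-negative functions of $X$. They are carried by the windows at $z^\pm$, and each has sum $\Omega$.

Because $\psi^+F^+=\psi^-F^-$, the stratum means of $a_j$ cancel, leaving

$$(u^+-u^-)'a_j=E^*\big\{\psi^+Cov_\pi(K(z^+),a_j)-\psi^-Cov_\pi(K(z^-),a_j)\big\}.$$

Square, sum over $j$, and apply (A.2) at the realized $X$. This gives

$$(u^+-u^-)'\Gamma(u^+-u^-)\le\frac{4t}\ell\big\{K(z^+)'HK(z^+)+K(z^-)'HK(z^-)\big\}.$$

The matrix $H$ is non-random. By (A.1) and (A.6),

$$E\{(u^+-u^-)'\Gamma(u^+-u^-)\}\le\frac{8C_0t}{\ell}\,(2+h^{-d}\operatorname{tr}H)\le C\tau. \tag{A.7}$$

We next show that $\Omega$ is rarely small. Put $D_i=K_i(z^+)-K_i(z^-)$. Then $ED_i^2\le2C_0h^{-d}$. For $i\ne j$, $E(D_iD_j)$ is an average of the mixed differences in (4.3), so it is at most $\omega(\delta)$. By (A.3) and (A.6),

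$$EE^*(F^+-F^-)^2=\sum_{i,j}E^*(\pi_i\pi_j)E(D_iD_j)\le\omega(\delta)+2C_0n^{-1/8}.$$

Since $E^*F^-=\hat f(z^-)$, we have $\Omega\ge\hat f(z^-)-E^*|F^+-F^-|$. Lemma 1 and Markov's inequality yield

$$P(\Omega<c_0/2)\le16\,\omega(\delta)/c_0^2+o(1). \tag{A.8}$$

Call a piece good if $\Omega\ge c_0/2$, and let $N$ count the others. The bound on $EN$ follows from (A.8).

Let $w$ be the sum of $(u^+-u^-)/\Omega$ over the good pieces. Then $w\in\mathcal W$, and $E(w'\Gamma w)\le CJ^2\tau$ by (A.7). A good piece contributes bias at most $Ch^\theta$. An omitted piece contributes $|g(z^+)-g(z^-)|\le\delta^\theta$. Hence $B(w)\le CJh^\theta+N\delta^\theta$. Take $R_1=w'\Gamma w+CJ^2h^{2\theta}$ and use (A.6). $\square$

# 8 Appendix B: Technical Lemmas for Section 5

**Lemma 4:** *Let $V$ be Gaussian with $\Gamma\ge I_n/2$, and let $f_i\le C_0$ on $\mathcal D$. For large $n$, every estimate of $g(y)$, or of $\Delta(g)$, errs by at least $cs^{1/2}$ with probability at least $1/4$ under some $g\in\mathcal G$.*

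**Proof:** Take $h=n^{-1/(2\theta+d)}$, $g_0=0$ and $g_1(u)=c(h^\theta-\|u-y\|^\theta)_+$, with $c\le1$. Both functions lie in $\mathcal G$. The divergence is

$$\tfrac12E\{g_1(X)'\Gamma^{-1}g_1(X)\}\le\sum_iEg_1(X_i)^2\le Cc^2nh^{2\theta+d}=Cc^2,$$

where $g_1(X)$ has elements $g_1(X_i)$. For large $n$, $g_1(y)=\Delta(g_1)=cs^{1/2}$. Apply the two-point bound with $c$ small. $\square$

**Lemma 5:** *Fix $k\ge2$ and $C_1\ge6e^2k^2$. For $2/n\le t\le1$, put*

$$q=\lceil C_1/t\rceil,\qquad \mu=\frac{3q}{2q^2+1},\qquad L=\Big\lceil\frac{4k\log(2n)}{\log(1/\mu)}\Big\rceil.$$

*Then $\mu\le3t/(2C_1)\le(2ek)^{-2}$ and $qL\le C/\tau$. Moreover, there are numbers $\phi_{i,lm}\ge0$, for $i\in\mathbb Z$, $1\le l\le L$ and $1\le m\le2q$, such that*

$$\sum_m\phi_{i,lm}=\Big(\frac{2q\mu}{L}\Big)^{1/2},\qquad \sum_{l,m}\phi_{i,lm}\phi_{j,lm}=\gamma(i-j),\qquad \gamma(0)=1, \tag{B.1}$$

*where the function $\gamma$ satisfies*

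$$\max_{0<j<n}\gamma(j)\le\frac1{2k},\qquad \frac1n\sum_{j=1}^{n-1}|\gamma(j)-\mu|\le\min\{4\mu,\ 2(\log n)^{-1/2}\}. \tag{B.2}$$

**Proof:** The bounds on $\mu$ follow from $\mu\le3/(2q)$. They imply $\log(1/\mu)\ge\log(e/t)$. Since $\log(e/t)\le C\log n$, we get $L\le C\log n/\log(e/t)$, and so $qL\le C/\tau$.

Let

$$G(u)=\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)\cos(2\pi ju)$$

be the Fejér kernel. It is non-negative, with $\int_0^1G=1$ and $\int_0^1G^2=1/\mu$. The function

$$\Lambda(u)=\mu\int_0^1G(u+v)G(v)\,dv$$

therefore takes values in $[0,1]$, with $\Lambda(0)=1$ and $\int_0^1\Lambda=\mu$.

For frequencies $\lambda_1,\dots,\lambda_L$, set

$$\phi_{i,lm}=\Big(\frac{\mu}{2qL}\Big)^{1/2}G\Big(i\lambda_l-\frac m{2q}\Big).$$

The average of a trigonometric polynomial of degree less than $2q$ over $2q$ equally spaced points equals its integral. Applied to a translate of $G$, and to a product of two translates, this gives (B.1) with

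$$\gamma(j)=\frac1L\sum_{l=1}^L\Lambda(j\lambda_l).$$

Choose the $\lambda_l$ independently and uniformly on $[0,1]$. For $j\ne0$, the $\Lambda(j\lambda_l)$ are iid on $[0,1]$ with mean $\mu$. For $\beta>0$, convexity gives $Ee^{\beta\Lambda(j\lambda_l)}\le\exp(\mu e^\beta)$. Taking $e^\beta=1/(2k\mu)$,

$$P\Big\{\gamma(j)>\frac1{2k}\Big\}\le(2ek\mu)^{L/(2k)}\le\mu^{L/(4k)}\le\frac1{2n}.$$

So the first inequality in (B.2) fails with probability less than $1/2$.

Also $E|\gamma(j)-\mu|\le\min\{2\mu,(\mu/L)^{1/2}\}$, and $\mu/L\le\mu\log(1/\mu)/\log n\le1/\log n$. By Markov's inequality, the second inequality in (B.2) fails with probability at most $1/2$. Some choice of frequencies therefore satisfies both. $\square$
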